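\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wh}{\widehat}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title[An Anisotropy Threshold for H\"older Stability in EIT]{An Anisotropy Threshold for H\"older Stable Recovery of Analytic Tumors through Electrical Impedance Tomography in Three and More Dimensions}
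\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse problem of Electrical Impedance Tomography (EIT) is considered in dimension $n\ge3$, with a measurable conductivity tensor as the unknown. The true conductivity is isotropic. It equals $\beta$ in a tumor with analytic boundary and no cavities, and $\alpha<\beta$ elsewhere, where $\alpha,\beta$ are known smooth functions, analytic near the interface. We prove a H\"older stability estimate in $L_1$ at this conductivity, from data on any open piece of the boundary. It holds against all symmetric tensors which equal $\alpha I$ near the boundary and whose eigenvalues $\alpha\le\lambda_1\le\dots\le\lambda_n\le\beta$ satisfy, for a fixed $\eta\in(0,1]$,
\[
\frac{\alpha\beta}{\lambda_1}+(1-\eta)\frac{\lambda_2+\dots+\lambda_n}{n-1}+\eta\lambda_n\le\alpha+\beta .
\]
This inequality holds for all scalars between $\alpha$ and $\beta$ and for all mixtures of the two tissues. No smoothness or finite-dimensional prior is imposed on the competing tensors. The value $\eta=0$ is a threshold: if a convex, rotation invariant set of tensors between $\alpha I$ and $\beta I$ contains these two and one tensor beyond the threshold, then stability at a ball is at best logarithmic. The case $\eta=0$ itself is left open. An algebraic convergence rate for the optimal control method in the complete electrode model follows.
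\end{abstract}

\keywords{Electrical Impedance Tomography, anisotropic conductivity, H\"older stability, pointwise constraints, PDE constrained optimal control}

\maketitle

\section{Introduction and Problem Description}

This paper asks how accurately EIT can recover a tumor when the unknown conductivity is allowed to be a tensor. The body is a bounded smooth domain $Q\subset\R^n$, $n\ge3$, and measurements are taken on a nonempty open set $\Sigma\subset\partial Q$. The true conductivity is
\[
\sigma=\beta\ \text{ in } D,\qquad \sigma=\alpha\ \text{ in } Q\setminus D,
\]
where the following is assumed throughout.
\begin{itemize}
\item[(H1)] The tumor $D$ is a nonempty open set, possibly with several components, such that $\overline D\subset Q$, $\partial D$ is real-analytic and $Q\setminus\overline D$ is connected.
\item[(H2)] The tissue conductivities $\alpha,\beta\in C^\infty(\overline Q)$ satisfy $0<\alpha<\beta$ on $\overline Q$ and are real-analytic near $\partial D$.
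\end{itemize}
Let $A$ be a bounded measurable, symmetric, uniformly positive tensor. A current density $g\in L_2(\Sigma)$ with zero mean, extended by zero to $\partial Q$, produces the potential $u$ given by
\begin{equation}\label{neumann}
\dv(A\nabla u)=0\ \text{ in } Q,\qquad A\nabla u\cdot\nu_Q=g\ \text{ on }\partial Q,\qquad \int_\Sigma u\,ds=0 .
\end{equation}
The measurements are described by the operator $\Lambda_Ag=u|_\Sigma$. We study the following

\smallskip
{\bf Stability Problem:} {\it Given $\alpha$ and $\beta$, find pointwise constraints on $A$, independent of $D$, under which}
\begin{equation}\label{holder}
\|A-\sigma I\|_{L_1(Q)}\le C\|\Lambda_A-\Lambda_\sigma\|^\theta\qquad\text{\it for some } C,\theta>0 .
\end{equation}

The question is suggested by the work of Abdulla, Bukshtynov and Seif \cite{ABS} on breast cancer detection. They treat the whole tensor $A$ as a control, restrict it by ellipticity bounds and a Besov norm, and enlarge the data by cyclic permutations of one measured voltage vector. Their model tumors are discs which conduct better than the healthy tissue; three-dimensional computations appear in \cite{AR}. Existence of an optimal control and differentiability of the cost are established in \cite{ABS}, but the distance from an optimal control to the true conductivity is not estimated. In particular, it is not determined there what is lost by admitting anisotropic controls.

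The general theory speaks against \eqref{holder}. Under smoothness bounds the stability is logarithmic, both for conductivities \cite{Al} and for inclusions \cite{AD}, and this is optimal uniformly over such classes \cite{Ma,DR}. Without smoothness bounds, homogenization destroys continuity of the inverse \cite{FKR}. A tensor can be changed by a diffeomorphism without changing the data \cite{KV}, and according to the preprint \cite{OA} even bounded measurable scalar conductivities are not uniquely determined when $n=3$. Lipschitz and H\"older estimates are known for finite-dimensional families \cite{AV,ABFV,Ca}, also with finitely many electrodes \cite{Ha,AAFS}, and on sets of high probability for priors built from such families \cite{FS}. In these results both conductivities belong to the family. Pointwise bounds have been used as a regularization in \cite{HKR}, and monotonicity methods determine the outer shape of isotropic and anisotropic inclusions from exact data \cite{HU,GJZ}. The idea that a function which attains its bounds is unusually well determined by moments comes from the linear $L$-problem of Markov and Krein \cite{KN}; see \cite{APST} for the recovery of algebraic inclusions from polarization tensors.

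In this paper, \eqref{holder} is proved for every $\sigma$ satisfying (H1)--(H2), against all measurable tensors which equal $\alpha I$ near $\partial Q$, lie between $\alpha I$ and $\beta I$, and obey an explicit convex restriction on their eigenvalues. It is also proved that this restriction cannot be relaxed beyond its limiting form. Past that threshold, and in particular if all tensors between $\alpha I$ and $\beta I$ are admitted, the stability at a ball is at best logarithmic, even under a Besov constraint of the type used in \cite{ABS}. We stress that the true conductivity is isotropic, that the bounds are the exact tissue values, and that $C,\theta$ depend on $\sigma$ and are not computed.

Section~\ref{s:not} collects the notations, and Section~\ref{s:ocp} describes the control sets and the optimal control problem. The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:proofs}. Section~\ref{s:concl} contains the conclusions.

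\section{Notations}\label{s:not}

\begin{itemize}
\item $Q_0\subset Q$ is a fixed compact neighborhood of $\overline D$, and $\kappa=\beta/\alpha$.
\item $a\odot b=\frac12(a\otimes b+b\otimes a)$, $M:M'=\tr(MM')$, and $\nabla^sv$ is the symmetric part of $\nabla v$.
\item Integrals without a domain are over $Q$. For functions, $\|\cdot\|$ is the norm of $L_2(Q)$ and $\|\cdot\|_*$ is the norm of the dual of $H^1(Q)$. For $\Lambda_A$ we use the operator norm on the functions of zero mean in $L_2(\Sigma)$.
\item $u_g$ is the solution of \eqref{neumann} with $A=\sigma I$.
\item $d$ is the signed distance to $\partial D$, negative in $D$, and $\rho=|d|$. We fix a tube $T=\{\rho<\rho_0\}\subset Q_0$ near whose closure $d$ is analytic, and a field $\nu\in C_c^\infty(Q;\R^n)$ equal to $\nabla d$ on $T$. We put $\Pi=I-\nu\otimes\nu$, and for a vector field $F$
\[
F_\nu=F\cdot\nu,\qquad \wh F=\Pi F+\frac\beta\sigma F_\nu\,\nu .
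\]
Note that $\wh F=F$ in $D$. For a symmetric matrix field $M$ we put
\[
M_{\nu\nu}=M\nu\cdot\nu,\qquad \vartheta(M)=\kappa M_{\nu\nu}+\tr(\Pi M).
\]
\item $\cS$ is the algebra of continuous functions on $\overline Q$ which are smooth on $\overline D$ and on $\overline Q\setminus D$.
\item A {\it local solution} is an $H^1$ solution of $\dv(\sigma\nabla u)=0$ in a neighborhood of $\overline D$. It is smooth up to $\partial D$ from both sides \cite[Ch.~4]{Mc}. By the transmission conditions, $\nabla u=\wh F_u$ near $\overline D$ for some $F_u\in\cS^n$.
\item Constants in $\lesssim$ and $O(\cdot)$ never depend on the competing tensor $A$. The positive constants $c,C,p,\theta$ may change from line to line.
\end{itemize}

\section{Optimal Control Problem}\label{s:ocp}

For a symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$ let $\bar\lambda=(\lambda_2+\dots+\lambda_n)/(n-1)$. For $0\le\eta\le1$ let $\cA_\eta(x)$ be the set of symmetric matrices such that, with $\alpha=\alpha(x)$ and $\beta=\beta(x)$,
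\begin{equation}\label{class}
\alpha\le\lambda_1,\qquad\lambda_n\le\beta,\qquad
\frac{\alpha\beta}{\lambda_1}+(1-\eta)\bar\lambda+\eta\lambda_n\le\alpha+\beta .
\end{equation}
These sets increase as $\eta$ decreases. They are convex, since $\lambda_1$ is a concave and $\lambda_n$ a convex function of the matrix. Already $\cA_1$ contains every $aI$ with $\alpha\le a\le\beta$. It also contains the effective tensor of every mixture of the two tissues, because the eigenvalues of such a tensor lie between the harmonic and the arithmetic mean. The control set is
\[
V_\eta=\big\{A\in L_\infty(Q;\R^{n\times n}):\ A(x)\in\cA_\eta(x)\text{ a.e.},\ \ A=\alpha I\text{ in }Q\setminus Q_0\big\}.
\]

In the complete electrode model \cite{SCI}, voltages $U\in\R^m$ are applied to electrodes $E_l\subset\Sigma$ with contact impedances $Z_l$. The potential $u$ minimizes
\[
\int A\nabla u\cdot\nabla u\,dx+\sum_{l=1}^m\frac1{Z_l}\int_{E_l}(u-U_l)^2ds
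\]
over $H^1(Q)$, and the currents are $(G_AU)_l=Z_l^{-1}\int_{E_l}(U_l-u)\,ds$. We assume that $\Sigma$ is partitioned into measurable sets $\Sigma_l\supset E_l$ and that, for some $\ell\le1$ and a fixed $c_0>0$,
\begin{equation}\label{electrodes}
\operatorname{diam}\Sigma_l\le\ell,\qquad |E_l|\ge c_0\ell^{n-1},\qquad c_0\le Z_l\le c_0^{-1}.
\end{equation}
Let $U^1,\dots,U^m$ denote the cyclic permutations of $U$. Given a measured voltage vector $U^*$ with zero sum and measured currents $I^1,\dots,I^m\in\R^m$, consider the cost functional of \cite{ABS}, taken with unit weight:
\[
\cK(A,U)=\sum_{j=1}^m|G_AU^j-I^j|^2+|U-U^*|^2 .
\]
Its minimization over $A\in V_\eta$ and $U$ with zero sum will be called Problem $\cK_\eta$. The cyclic permutations of $U^*$ span the vectors with zero sum exactly when the number
\[
s(U^*)=\min_{1\le k\le m-1}\Big|\sum_{l=1}^mU^*_l\exp(2\pi ikl/m)\Big|
\]
is positive.

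\section{Main Results}\label{s:main}

\begin{theorem}[H\"older Stability]\label{t:holder}
Let $n\ge3$, let (H1)--(H2) hold, and let $0<\eta\le1$. There are $C,\theta>0$, depending only on $Q,Q_0,\Sigma,D,\alpha,\beta,\eta$, such that
\[
\|A-\sigma I\|_{L_1(Q)}\le C\|\Lambda_A-\Lambda_\sigma\|^\theta\qquad\text{for all }A\in V_\eta .
\]
\end{theorem}

\begin{theorem}[Instability beyond the Threshold]\label{t:log}
Let $n\ge3$, let $0<\alpha<\beta$ be constants, and let $Q=\{|x|<2\}$, $D=\{|x|<1\}$, $\Sigma=\partial Q$. Let $\cA$ be a convex set of symmetric matrices between $\alpha I$ and $\beta I$, which contains $\alpha I$ and $\beta I$ and is invariant under orthogonal conjugation. Suppose that $\cA\not\subset\cA_0$. Then there are $c,C,p>0$ and, for every large integer $K$, a tensor $A_K$ with values in $\cA$, equal to $\alpha I$ for $|x|>3/2$, such that $\Lambda_{A_K}=\Lambda_\sigma$ on the spherical harmonics of degrees $1,\dots,K$ and
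\[
\|\Lambda_{A_K}-\Lambda_\sigma\|\le C\exp(-cK),\qquad \|A_K-\sigma I\|_{L_1(Q)}\ge cK^{-p}.
\]
The tensors $A_K$ are bounded in $BV(Q)$, and hence in $H^\epsilon(Q)$ for $0<\epsilon<1/2$.
\end{theorem}

The set of all symmetric matrices between $\alpha I$ and $\beta I$ satisfies the assumptions of Theorem~\ref{t:log}, since $\operatorname{diag}(\alpha,\beta,\dots,\beta)\notin\cA_0$.

\begin{corollary}[Convergence Rate for Problem $\cK_\eta$]\label{c:cem}
In the setting of Theorem~\ref{t:holder}, assume \eqref{electrodes} and $s(U^*)>0$. Suppose that the data have accuracy $\delta$, in the sense that $\cK(\sigma I,U^\dagger)\le\delta^2$ for some $U^\dagger$. Then every control $(A,U)$ with $A\in V_\eta$ and $\cK(A,U)\le\delta^2$ satisfies
\[
\|A-\sigma I\|_{L_1(Q)}\le C\Big(m^{-\frac1{2n-2}}+\frac{m\delta}{s(U^*)}\Big)^\theta ,
\]
where $C,\theta$ depend only on $c_0$ and on the quantities listed in Theorem~\ref{t:holder}.
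\end{corollary}

\section{Proofs of the Main Results}\label{s:proofs}

The difference $h=A-\sigma I$ is nonnegative outside $D$ and nonpositive in $D$. We construct a finite signed combination of energy measurements whose weight has the matching signs (Lemma~\ref{l:cert}). This weight vanishes on $\partial D$. For a perturbation of thickness $t$ its linear term is therefore only of order $t^2$, and the nonlinear terms cannot be neglected. They are estimated in Lemma~\ref{l:core}.

Let $\alpha I\le A\le\beta I$. For $F\in L_2(Q;\R^n)$ define $w\in H^1(Q)$ with zero mean, and $j$, by
\begin{equation}\label{wj}
j=A\nabla w+hF,\qquad\int j\cdot\nabla\varphi\,dx=0\quad\text{for all }\varphi\in H^1(Q).
\end{equation}
Primes refer to a second field $F'$. The symmetric form
\begin{equation}\label{B1}
B[F,F']=\int h(F+\nabla w)\cdot F'dx=\int hF\cdot F'dx-\int A\nabla w\cdot\nabla w'dx
\end{equation}
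is bounded on $L_2(\operatorname{supp}h)$, uniformly in $A$. Expanding $A^{-1}j\cdot j$ and using \eqref{wj} with $\varphi=w$ gives
\begin{equation}\label{B2}
B[F,F]=\int(\sigma I-\sigma^2A^{-1})F\cdot F\,dx+\int A^{-1}j\cdot j\,dx .
\end{equation}
If $F=\nabla u_g$, then $u_g+w$ solves \eqref{neumann} up to a constant, and therefore
\begin{equation}\label{B3}
B[\nabla u_g,\nabla u_{g'}]=\int_\Sigma g'\,(\Lambda_\sigma-\Lambda_A)g\,ds .
\end{equation}
These are the identities behind the monotonicity inequalities \cite{KSS,HU}. The first lemma is a quantitative Runge theorem, proved by the method of R\"uland and Salo \cite{RS}.

\begin{lemma}\label{l:runge}
Let $K$ be compact and $O$ open, with $\overline D\subset K\subset O\subset Q$ and $Q\setminus K$ connected. There are $C,p$ with the following property. If $\dv(\sigma\nabla v)=0$ in $O$, $\|v\|_{H^1(O)}\le1$ and $0<\tau<1$, then some current $g$ satisfies $\|\nabla(u_g-v)\|_{L_2(K)}\le\tau$ and $\|g\|_{L_2(\Sigma)}\le C\tau^{-p}$.
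\end{lemma}

\begin{proof}
For $\mu\in L_2(K;\R^n)$ let $f\in H^1(Q)$ have zero mean on $\Sigma$ and satisfy $\int\sigma\nabla f\cdot\nabla\varphi=\int_K\mu\cdot\nabla\varphi$ for all $\varphi\in H^1(Q)$. Then $\|f\|_{H^1}\lesssim\|\mu\|$ and $\int_K\mu\cdot\nabla u_g=\int_\Sigma gf$. If $\chi\in C_c^\infty(O)$ equals $1$ near $K$, then
\[
\int_K\mu\cdot\nabla v=\int\sigma\nabla f\cdot\nabla(\chi v)=\int\sigma(v\nabla f-f\nabla v)\cdot\nabla\chi .
\]
In the connected set $Q\setminus K$ we have $\dv(\alpha\nabla f)=0$, and the Neumann data of $f$ vanish. Boundary regularity and interpolation bound the $H^{1/2}$ norm of $f$ on a smaller patch by $C\|\mu\|^{1/2}\|f\|_{L_2(\Sigma)}^{1/2}$. The elliptic Cauchy problem is H\"older stable on compact subsets \cite{ARRV}. Hence
\[
\Big|\int_K\mu\cdot\nabla v\Big|\le C\|\mu\|^{1-\theta}\|f\|_{L_2(\Sigma)}^\theta
\le\tau\|\mu\|+C\tau^{-p}\sup_{\|g\|_{L_2(\Sigma)}\le1}\int_K\mu\cdot\nabla u_g .
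\]
By the Hahn--Banach theorem, $\nabla v$ belongs to the weakly compact convex set of all $G+\nabla u_g$ with $\|G\|_{L_2(K)}\le\tau$ and $\|g\|_{L_2(\Sigma)}\le C\tau^{-p}$.
\end{proof}

The next lemma explains the role of \eqref{class}. Up to an error measured by a nonnegative gap $\Gamma$, every admissible tensor is a laminate of the two tissues with a prescribed normal.

\begin{lemma}\label{l:alg}
Let $\eta>0$, $A\in\cA_\eta(x)$ and $h=A-\sigma(x)I$. For any unit vector $\nu$, with $\Pi=I-\nu\otimes\nu$, put
\[
e=\frac{\tr(\Pi h)}{n-1},\qquad\Gamma=\alpha+\beta-\alpha\beta A^{-1}\nu\cdot\nu-\frac{\tr(\Pi A)}{n-1}.
\]
Then $0\le\Gamma\lesssim|h|\lesssim|e|+\Gamma$, and
\begin{gather}
\frac1\sigma-A^{-1}\nu\cdot\nu=\frac{e+\Gamma}{\alpha\beta},\qquad
\frac1\sigma-\frac1{A\nu\cdot\nu}=\frac e{\alpha\beta}+O(\Gamma),\label{alg1}\\
\Pi h\Pi=e\Pi+O(\Gamma),\qquad|\Pi A\nu|+|\Pi A^{-1}\nu|\lesssim(\Gamma|h|)^{1/2}.\label{alg2}
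\end{gather}
\end{lemma}

\begin{proof}
The first identity follows from $\alpha\beta/\sigma=\alpha+\beta-\sigma$, and it shows that $|\Gamma|\lesssim|h|$. Next,
\[
\Gamma=\Big(\alpha+\beta-\frac{\alpha\beta}{\lambda_1}-\bar\lambda\Big)
+\alpha\beta\Big(\frac1{\lambda_1}-A^{-1}\nu\cdot\nu\Big)+\frac{A\nu\cdot\nu-\lambda_1}{n-1}.
\]
All three terms are nonnegative, and the first is at least $\eta(\lambda_n-\bar\lambda)$. Thus $\Gamma\ge0$, and both $A^{-1}\nu\cdot\nu$ and $1/(A\nu\cdot\nu)$ equal $1/\lambda_1+O(\Gamma)$, which completes \eqref{alg1}. Moreover, if $a$ is a unit eigenvector for $\lambda_1$, then
\[
A=\bar\lambda I-(\bar\lambda-\lambda_1)a\otimes a+O(\Gamma),\qquad
(\bar\lambda-\lambda_1)|\Pi a|^2=A\nu\cdot\nu-\lambda_1+O(\Gamma)\lesssim\Gamma .
\]
Since $\bar\lambda-\lambda_1\lesssim|h|$ and $|\Pi A^{-1}\nu|\lesssim|\Pi A\nu|$, we obtain \eqref{alg2}. Finally $h$ is semidefinite, so $|h|\lesssim|e|+|h\nu\cdot\nu|\lesssim|e|+\Gamma$ by \eqref{alg1}.
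\end{proof}

From now on $e$ and $\Gamma$ are defined with $\nu=\nu(x)$ in $T$ and are set to zero outside $T$. Then $e\,d\ge0$. We put
\[
\omega=(\Gamma+\rho|h|)^{1/2}\lesssim|h|^{1/2}.
\]

Extend $\beta$ to a smooth positive function on $\R^n$, constant outside a compact set, and fix an open ball $Q_1\supset\overline Q$. Let $\cE$ be the span of the products $\nabla u\odot\nabla u'$ of solutions of $\dv(\beta\nabla u)=0$ in $Q_1$. Every $M\in\cE$ satisfies
\[
\cD M:=\dv(\beta M)-\tfrac12\beta\nabla\tr M=0 .
\]
The following converse is a form of uniqueness for the linearized anisotropic problem; compare \cite{Sh} for the Euclidean case.

\begin{lemma}\label{l:dense}
Every symmetric $M\in C^\infty(\overline D)$ with $\cD M=0$ is a limit in $C^2(\overline D)$ of elements of $\cE$.
\end{lemma}

\begin{proof}
Let $H$ be a symmetric matrix of distributions supported in $\overline D$ which annihilates $\cE$. It suffices to show that $\langle H,M\rangle=0$.

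For $\zeta\in\C^n$ large with $\zeta\cdot\zeta=0$ there are solutions $\beta^{-1/2}\exp(\zeta\cdot x)(1+r_\zeta)$ in $Q_1$, with $r_\zeta\to0$ in any prescribed Sobolev norm as $|\zeta|\to\infty$ \cite{SU}. For $k\in\R^n\setminus\{0\}$ and orthonormal $a_1,a_2\perp k$, take the pair of solutions $u,u'$ with
\[
\zeta=-\tfrac i2k\pm\big(\tau a_1+i(\tau^2-|k|^2/4)^{1/2}a_2\big).
\]
Dividing by $\tau^2$ and letting $\tau\to\infty$, we see that the Fourier transform $S$ of $H/\beta$ satisfies $S(k)(a_1+ia_2)\cdot(a_1+ia_2)=0$. So the form $S(k)$ is scalar on $k^\perp$, that is,
\[
S(k)=\tilde\varphi(k)I+ik\odot\tilde v(k).
\]
The map $(\tilde\varphi,\tilde v)\mapsto\tilde\varphi I+ik\odot\tilde v$ is injective for every $k\in\C^n\setminus\{0\}$, because $k\odot\tilde v$ has rank at most $2<n$. That $S(k)$ lies in its range is expressed by the vanishing of minors which are entire in $k$, so it holds for complex $k\ne0$ as well. Hence $\tilde\varphi,\tilde v$ are holomorphic in $\C^n\setminus\{0\}$, and entire by Hartogs' theorem. By Cramer's rule, each component is the Fourier transform of a distribution supported in $\overline D$, divided by a polynomial. By \cite[Theorem 7.3.2]{Ho} we conclude that $H=\beta(\varphi I+\nabla^sv)$, where the distributions $\varphi,v$ are supported in the convex hull of $\overline D$.

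The transpose of $\cD$ is $\cD^*v=-\beta\nabla^sv+\frac12\dv(\beta v)I$. Thus $H+\cD^*v=\beta\varphi_1I$ for a scalar $\varphi_1$ with compact support in $Q_1$, and this distribution annihilates $\cE$. Since $2\beta\nabla u\cdot\nabla u'=\dv(\beta\nabla(uu'))$, the distribution $\dv(\beta\nabla\varphi_1)$ annihilates the products $uu'$, which tend to $\beta^{-1}\exp(-ik\cdot x)$. So $\varphi_1$ is a compactly supported solution, whence $\varphi_1=0$ and $H=-\cD^*v$.

In the connected set $\R^n\setminus\overline D$ the matrix $\nabla^sv$ is scalar. There $v$ is a conformal Killing field, hence a polynomial, hence zero. After a smooth extension of $M$, the field $\cD M$ vanishes with all derivatives on $\overline D\supset\operatorname{supp}v$. Therefore $\langle H,M\rangle=-\langle v,\cD M\rangle=0$.
\end{proof}

Put $b=\beta^{2/(n-2)}$. Then $\cD(bI)=0$, so some element of $\cE$ is positive definite on $\overline D$. Consequently there are solutions $y_1,\dots,y_N$ of $\dv(\beta\nabla y)=0$ in $Q_1$ whose gradients span $\R^n$ at each point of $\overline D$.

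Fix $\gamma\in C_c^\infty([0,\infty))$ such that
\[
\gamma(0)=1,\quad\gamma'(0)<0,\quad\gamma<1\text{ on }(0,\infty),\quad\int_0^\infty\gamma(r)\,dr=\int_0^\infty r\gamma(r)\,dr=0 .
\]
It is obtained by adding two low, wide bumps to a nonincreasing function. The function $\gamma_2$ with $\gamma_2''=\gamma$ and $\gamma_2(0)=\gamma_2'(0)=0$ also has compact support.

\begin{lemma}\label{l:layer}
For every $q\in C^\infty(\overline D)$ and small $t>0$ there is $M\in\cE$ such that on $\overline D$
\[
M=q\,\gamma(\rho/t)\big((n-1)\nu\otimes\nu+\Pi\big)+R_t,
\]
where, as $t\to0$,
\begin{equation}\label{Rt}
\|R_t\|_{C(\overline D)}\to0,\qquad\|R_t\|_{C^1(\overline D)}=O(1),\qquad\|R_t\|_{C^{1,1/2}(\partial D)}\to0 .
\end{equation}
In particular, the functions $\vartheta(M)|_{\partial D}$, $M\in\cE$, are dense in $C(\partial D)$.
\end{lemma}

\begin{proof}
Use the Riemannian metric $\mathsf g=bI$. The equation $\cD M=0$ is equivalent to $\dv_{\mathsf g}W=0$, where
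\[
W=M-\tfrac12(\tr M)I,\qquad M=W-\frac{\tr W}{n-2}I .
\]
Let $\phi=t^2q\gamma_2(\rho/t)$ and $W_0=(n-2)(\nabla_{\mathsf g}^2\phi-(\Delta_{\mathsf g}\phi)\mathsf g-\phi\operatorname{Ric}_{\mathsf g})$. By the contracted Bianchi identity, $\dv_{\mathsf g}W_0$ is $-\frac{n-2}2\phi$ times the differential of the scalar curvature. This is $O(t^{3/2})$ in $C^{1/2}(\overline D)$. Solve the coercive elliptic problem $\dv_{\mathsf g}\nabla^s_{\mathsf g}v=-\dv_{\mathsf g}W_0$, $v|_{\partial D}=0$. By Schauder estimates, $W=W_0+\nabla_{\mathsf g}^sv$ is a smooth divergence free tensor within $O(t^{3/2})$ of $W_0$ in $C^{1,1/2}(\overline D)$.

The tensor $M$ corresponding to $W_0$ is $(n-2)\nabla^2\phi+(\Delta\phi)I$ plus terms of lower order in $\phi$. It equals the stated leading term plus fixed smooth multiples of $t\gamma_2'(\rho/t)$ and $t^2\gamma_2(\rho/t)$, which vanish on $\partial D$. It remains to approximate the tensor corresponding to $W$ within $t$ by Lemma~\ref{l:dense}. For the last assertion, note that $\vartheta(M)\to(n-1)(\kappa+1)q$ uniformly on $\partial D$.
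\end{proof}

A solution of $\dv(\beta\nabla u)=0$ in $D$ which is analytic up to $\partial D$ extends to a local solution. Indeed, by the Cauchy--Kovalevskaya theorem we can solve $\dv(\alpha\nabla u^+)=0$ near $\partial D$ with the Cauchy data $(u,\kappa\partial_\nu u)$. This applies to the restrictions to $D$ of the $y_k$ and of all solutions which generate $\cE$.

We now construct the signed combination of measurements. The conditions imposed on $\partial D$ are of the type known for optimal phase boundaries in the calculus of variations; compare \cite{GT}.

\begin{lemma}\label{l:cert}
Let $\eta>0$. There are finitely many local solutions $u_i$, signs $s_i=\pm1$ and fields $P_i,N_i\in\cS^n$, and a neighborhood $\Omega_0$ of $\overline D$, such that
\begin{itemize}
\item[(a)] $\sum s_iF_{u_i}\otimes F_{u_i}=\sum P_i\otimes P_i-\sum N_i\otimes N_i$ in $\Omega_0$;
\item[(b)] on $\partial D$ the $P_i$ are normal, the $N_i$ are tangential, and together they span $\R^n$;
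\item[(c)] for $x\in\Omega_0\setminus\partial D$ and $A\in\cA_\eta(x)$,
\[
L:=\sum(\sigma I-\sigma^2A^{-1})\wh P_i\cdot\wh P_i-\sum h\wh N_i\cdot\wh N_i\ \ge\ c\,\omega^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1. An elliptic problem for the interface conditions.} Put $\cB M=(\Pi M\nu,\vartheta(M))|_{\partial D}$. Let $J(x)a=\sum a_k\nabla y_k(x)$ for $a\in\R^N$. Consider the problem for $\psi=(\psi_1,\dots,\psi_N)$:
\begin{equation}\label{bvp}
\dv(\beta\nabla\psi_k)=0\text{ in }D,\qquad\psi\perp\ker J\ \text{ and }\ \cB\Big(\sum\nabla y_k\odot\nabla\psi_k\Big)=f\ \text{ on }\partial D .
\end{equation}
Since $\ker J$ is an analytic bundle of rank $N-n$ on $\partial D$, there are $N$ boundary conditions, with analytic coefficients. They satisfy the complementing condition. To see this, freeze the coefficients with $x_n=d$, take $\psi=a\exp(ik\cdot x'+|k|x_n)$ with $k\in\R^{n-1}\setminus\{0\}$, and put $z=Ja$. The homogeneous condition on $\cB$ reads
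\[
|k|z'+iz_nk=0,\qquad\kappa|k|z_n+ik\cdot z'=0 .
\]
Thus $(\kappa+1)|k|z_n=0$, so $z=0$, and then $a=0$ because $a\perp\ker J$.

By elliptic theory \cite{ADN}, \cite[Ch.~6]{Mo}, problem \eqref{bvp} has a solution with $\|\psi\|_{C^{2,1/2}(\overline D)}\lesssim\|f\|_{C^{1,1/2}}$ for all $f$ in a closed subspace of finite codimension. If $f$ is analytic, then $\psi$ is analytic up to $\partial D$. Let $\cH$ be the space of the tensors $\sum\nabla y_k\odot\nabla\psi_k$ which arise in \eqref{bvp}. Then $\cB(\cE+\cH)=\cB(\cE_0+\cH)$ for some finite-dimensional $\cE_0\subset\cE$, and on this space $\cB$ has a bounded right inverse with values in $\cE_0+\cH$. So for each $M'\in\cE$ there is $M\in\cE+\cH$ with
\begin{equation}\label{correct}
\cB M=0,\qquad\|M-M'\|_{C^{1,1/2}(\overline D)}\lesssim\|\cB M'\|_{C^{1,1/2}(\partial D)} .
\end{equation}
The datum $f$ of the component of $M$ in $\cH$ belongs to $\cB\cE$, so it is analytic. By polarization, $M=\sum s_i\nabla u_i\otimes\nabla u_i$ in $D$ with finitely many local solutions $u_i$. We extend $M$ outside $D$ as $\sum s_iF_{u_i}\otimes F_{u_i}$.

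{\it Step 2. Choice of $M$.} Put
\[
M_*=\nu\otimes\nu-\frac\kappa{n-1}\Pi,\qquad q=\frac{b(\kappa+n-1)}{(n-1)(\kappa+1)},\qquad q_*=\frac{b(n-2)}{\kappa+1}>0 .
\]
In $T$ we have $-bI+q((n-1)\nu\otimes\nu+\Pi)=q_*M_*$, $\Pi M_*\nu=0$ and $\vartheta(M_*)=0$. Let $M'$ be the sum of the tensor from Lemma~\ref{l:layer} and an element of $\cE$ within $t$ of $-bI$ in $C^2(\overline D)$. Then $\cB M'\to0$ in $C^{1,1/2}$, and \eqref{correct} yields $M$ with $\cB M=0$ and
\begin{equation}\label{model}
M=\gamma(\rho/t)\,q_*M_*-\big(1-\gamma(\rho/t)\big)bI+R_t\quad\text{on }\overline D,
\end{equation}
where $R_t$ satisfies \eqref{Rt}. Fix a small $r_0\in(0,1)$, independent of $t$. Since $\cB R_t=0$, for small $t$ we have in the layer $\{-r_0t\le d\le0\}$, with constants independent of $t$,
\begin{equation}\label{signs}
M_{\nu\nu}\ge c,\qquad\Pi M\Pi\le-c\Pi,\qquad|\Pi M\nu|\lesssim\rho,\qquad\vartheta(M)\le-c\rho/t .
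\end{equation}
The trace free part $M^\circ$ of $\Pi M\Pi$ on $\nu^\perp$ tends to zero there as $t\to0$.

{\it Step 3. The sign of $\vartheta(M)$ outside $D$.} Let $\nabla_\top,\dv_\top,\Delta_\top$ denote tangential operators. On both sides of $\partial D$,
\[
\vartheta(M)=\sum s_i\Big(|\nabla_\top u_i|^2+\frac{\sigma^2}{\alpha\beta}(\partial_\nu u_i)^2\Big).
\]
On either side, $\partial_\nu\nabla_\top u_i=\nabla_\top\partial_\nu u_i$ and $\partial_\nu^2u_i=-\Delta_\top u_i$ up to fixed linear expressions in $\nabla u_i$. If $z_i$ is the interior normal derivative of $u_i$ on $\partial D$, the exterior one is $\kappa z_i$. Also $\sum s_iz_i\nabla_\top u_i=\Pi M\nu=0$ on $\partial D$. Taking $\dv_\top$ gives
\[
-\sum s_iz_i\Delta_\top u_i=\sum s_i\nabla_\top u_i\cdot\nabla_\top z_i=:z_* .
\]
Hence the interior and exterior values of $\partial_\nu\vartheta(M)$ are $2z_*+2\kappa z_*$ and $2\kappa z_*+2z_*$, up to fixed linear expressions in $M|_{\partial D}$. They differ by $O(1)$, and the interior value is at least $c/t$ by \eqref{signs}. So for small $t$ we have $\vartheta(M)\ge c\rho$ in a thin exterior collar. There the first three properties in \eqref{signs} and the smallness of $M^\circ$ persist, by Lipschitz continuity. The width of the collar and the constant in $|\Pi M\nu|\lesssim\rho$ may now depend on $t$.

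{\it Step 4. Decomposition near $\partial D$.} In the layer and the collar put $P=M_{\nu\nu}^{-1/2}M\nu$. The matrix $P\otimes P-M$ annihilates $\nu$ and is positive definite on $\nu^\perp$. Its square root is $(P\otimes P-M+\nu\otimes\nu)^{1/2}-\nu\otimes\nu$, which is continuous and piecewise smooth. Let $N_1,\dots,N_n$ be its columns. Then (a) and (b) hold, and
\[
\wh P=\frac\beta\sigma M_{\nu\nu}^{1/2}\nu+O(\rho),\qquad\sum\wh N_i\otimes\wh N_i=-\Pi M\Pi+O(\rho^2),
\]
where the error in $\wh P$ is tangential. By \eqref{alg1} and \eqref{alg2},
\[
L=e\,\vartheta(M)+\kappa M_{\nu\nu}\Gamma+O(|M^\circ|\Gamma)+O\big(\rho(\Gamma|h|)^{1/2}+\rho^2|h|\big).
\]
The first two terms are at least $c(\rho|e|+\Gamma)\ge c'\omega^2$. The first error has a constant independent of $t$, so it is absorbed if $t$ is small. The second is $O(\rho^{1/2}\omega^2)$. It is absorbed in the layer if $t$ is small and, once $t$ is fixed, in a sufficiently thin collar. This gives (c).

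{\it Step 5. Decomposition inside $D$.} Let $x_0\in D$ with $\rho(x_0)\ge r_0t/2$. Then $1-\gamma(\rho/t)\ge c$ at $x_0$, with $c$ independent of $t$. If $\gamma(\rho/t)\le0$, the leading part of \eqref{model} is at most $-bI$. So in all cases, for $t$ small, there are a constant $a\ge0$ and a constant unit vector $\nu_0$ such that $M<aM_*^0$ near $x_0$. Here $M_*^0$ is $M_*$ with $\nu_0$ in place of $\nu$. Put $P=a^{1/2}\nu_0$, and let $N_i$ be the columns of the smooth matrix $(P\otimes P-M)^{1/2}$. If $\Gamma_0\ge0$ is the gap corresponding to $\nu_0$, then \eqref{alg1} and $h\le0$ give
\[
L=a\kappa\Gamma_0-h:(aM_*^0-M)\ge c|h|\ge c'\omega^2 .
\]
Now fix $t$. Choose finitely many smooth functions $\chi_l$, subordinate to the regions of Steps 4 and 5, with $\sum\chi_l^2=1$ near $\overline D$. Multiplying the local fields by the $\chi_l$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:core}
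Let $\eta>0$. There are $d_0\in(0,\rho_0)$, $C>0$ and finitely many local solutions $v_i$, defined near the closure of $\Omega=\{d<d_0\}$, such that
\[
\|h\|_{L_1(Q)}^2\le C\max_{i,l}\big|B[\nabla v_i,\nabla v_l]\big|
\]
for every $A\in V_\eta$ which equals $\alpha I$ outside $\Omega$.
\end{lemma}

\begin{proof}
Put $X=\int\rho|h|\,dx$. As $h$ is bounded, $(\int|h|)^2\lesssim\int\rho|h|$ along each normal segment of $T$. On such a segment $\sup\varphi^2\lesssim\int(\varphi^2+|\varphi||\partial_\nu\varphi|)$. Also $\|h\|^2_{L_2(Q\setminus T)}\lesssim X$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{trace}
\int|h||\varphi|\,dx\lesssim X^{1/2}\|\varphi\|^{1/2}\|\varphi\|_{H^1}^{1/2},\qquad\varphi\in H^1(Q).
\end{equation}
In particular $\|h\|_{L_1}^2\lesssim X$, so it suffices to estimate $X$.

{\it Step 1. A contradicting sequence.} Choose a sequence of local solutions $v_1,v_2,\dots$ which contains the $u_i$ of Lemma~\ref{l:cert} and the extensions of the $y_k|_D$. By Lemma~\ref{l:layer} we can also arrange that the functions $\vartheta(F_{v_i}\odot F_{v_l})$ span a dense subspace of $C(\partial D)$. Take $d_k\to0$ such that $v_1,\dots,v_k$ are defined near $\{d\le d_k\}$. If the estimate of $X$ fails for every $k$, there are $A_k\in V_\eta$, equal to $\alpha I$ for $d\ge d_k$, with
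\begin{equation}\label{contra}
X>0,\qquad|B[\nabla v_i,\nabla v_l]|\le X/k\quad(i,l\le k).
\end{equation}
We omit the index $k$; the symbols $O$ and $o$ refer to $k\to\infty$, with all fields and multipliers fixed. By \eqref{B1}, $B[F,F]\le\int hF\cdot F$. Summing over the gradients of the extended $y_1,\dots,y_N$, we get $\int_D|h|\lesssim d_k+1/k$. Hence $\|h\|_{L_1}\to0$.

For $F\in\cS^n$ let $w_F,j_F$ be given by \eqref{wj} for the field $\wh F$, and put
\[
\xi_F=\nabla w_F+\frac e\alpha F_\nu\nu,\qquad
Y=\|\omega\|^2+\sum\|j_{P_i}\|^2+\sum\|\nabla w_{N_i}\|^2 .
\]
Then $X\le Y\lesssim\|h\|_{L_1}\to0$. By \eqref{B1}, \eqref{B2} and Lemma~\ref{l:cert}(c),
\begin{equation}\label{coercive}
\sum B[\wh P_i,\wh P_i]-\sum B[\wh N_i,\wh N_i]\ge cY .
\end{equation}
We will show that the left side is $o(Y)$.

{\it Step 2. Pointwise structure.} We claim that
\begin{align}
j_F&=e\,\Pi F+A\xi_F+O(|h|^{1/2}\omega),\label{jF}\\
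h(\wh F+\nabla w_F)\cdot\wh{F'}&=e\,\vartheta(F\odot F')+O\big(|h|^{1/2}(|\xi_F|+\omega)|F'|\big)\label{pol}
\end{align}
for any vector field $F'$. Outside $T$ both are clear, since there $e=0$ and $|h|\lesssim|h|^{1/2}\omega$. In $T$,
\[
j_F-A\xi_F=h\Pi F+F_\nu\Big(\frac\beta\sigma h\nu-\frac e\alpha A\nu\Big).
\]
The normal component of the bracket is $O(\Gamma)$ by \eqref{alg1}. Together with \eqref{alg2} this proves \eqref{jF}. Then \eqref{pol} follows from $h(\wh F+\nabla w_F)=j_F-\sigma\nabla w_F$.

Let $\varphi$ solve $-\dv(\sigma\nabla\varphi)=w_F$ with zero Neumann data. By \eqref{wj},
\[
\|w_F\|^2=\int\sigma\nabla w_F\cdot\nabla\varphi=-\int h(\wh F+\nabla w_F)\cdot\nabla\varphi .
\]
The function $\varphi$ is $H^2$ on both sides of $\partial D$ \cite[Ch.~4]{Mc}. So $\nabla\varphi=\wh{F'}$ in $D\cup T$, where $\|F'\|_{H^1(D\cup T)}\lesssim\|w_F\|$. Apply \eqref{pol}, the embedding $H^1\subset L_{2n/(n-2)}$, and the fact that $|h|^{1/2}\to0$ in $L_n$. We obtain
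\begin{equation}\label{wL2}
\|w_F\|\lesssim\|e\|_*+o\big(\|\xi_F\|+Y^{1/2}\big).
\end{equation}
Note that $\|e\|_*\lesssim Y^{1/2}$ by \eqref{trace}.

{\it Step 3. For every $F\in\cS^n$ we have $\|\xi_F\|\lesssim Y^{1/2}$.} This holds for $F=N_i$ because $N_i\cdot\nu=O(\rho)$. It holds for $F=P_i$ by \eqref{jF}, because $\Pi P_i=O(\rho)$. It also holds if $F$ vanishes near $\partial D$, since then $\|\,|h||F|\,\|\lesssim X^{1/2}$. By Lemma~\ref{l:cert}(b), every $F\in\cS^n$ is a combination of such fields with coefficients in $\cS$. So it remains to pass from $F$ to $fF$, where $f\in\cS$. The function $r=w_{fF}-fw_F$ satisfies
\[
\int A\nabla r\cdot\nabla\varphi=\int\varphi\,j_F\cdot\nabla f-\int w_FA\nabla f\cdot\nabla\varphi,\qquad\varphi\in H^1(Q).
\]
By \eqref{jF}, \eqref{trace} and \eqref{wL2}, the right side is $O(Y^{1/2}\|\varphi\|_{H^1})$. Thus $\|\nabla r\|\lesssim Y^{1/2}$, and the claim follows from $\xi_{fF}=f\xi_F+\nabla r+w_F\nabla f$.

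{\it Step 4. For every $F\in\cS^n$ we have $\|w_F\|=o(Y^{1/2})$.} By \eqref{B1}, \eqref{contra}, \eqref{pol} and Step 3,
\[
\int e\,\Theta\,dx=o(Y^{1/2})
\]
for each $\Theta$ in the span of the functions $\vartheta(F_{v_i}\odot F_{v_l})$. For smooth $\varphi$,
\[
\Big|\int e(\varphi-\Theta)\,dx\Big|\le C\|h\|_{L_1}\max_{\partial D}|\varphi-\Theta|+C_{\varphi,\Theta}X .
\]
By density, $\int e\varphi=o(Y^{1/2})$ for every smooth $\varphi$. Given $\tau>0$, cover the unit ball of $H^1(Q)$ by finitely many $L_2$ balls of radius $\tau$, whose centers are smooth and have $H^1$ norm at most $2$. Then \eqref{trace} gives $\limsup Y^{-1/2}\|e\|_*\lesssim\tau^{1/2}$. So $\|e\|_*=o(Y^{1/2})$, and \eqref{wL2} proves the claim.

{\it Step 5. A commutator estimate.} Let $f\in\cS$ and $F,F'\in\cS^n$. By \eqref{B1}, the symmetry of $A$, and \eqref{wj},
\begin{equation}\label{comm}
\begin{aligned}
B[f\wh F,\wh{F'}]-B[\wh F,f\wh{F'}]&=\int f\,(j_F\cdot\nabla w_{F'}-j_{F'}\cdot\nabla w_F)\\
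&=\int\nabla f\cdot(w_Fj_{F'}-w_{F'}j_F).
\end{aligned}
\end{equation}
We claim that this is $o(Y)$. In view of \eqref{jF} and Steps 3 and 4, it suffices to treat $\int e\,f_1w_F$, where $f_1=\Pi F'\cdot\nabla f$. Tangential derivatives of $f$ do not jump across $\partial D$, so $f_1\in\cS$ is Lipschitz.

Let $w_\nu,\xi_\nu$ correspond to the field $\nu\in\cS^n$. By definition, $e=\alpha\nu\cdot(\xi_\nu-\nabla w_\nu)$. Write $w_F=F_\nu w_\nu+v$. Then $\nabla v=\xi_F-F_\nu\xi_\nu-w_\nu\nabla F_\nu$, so $\|v\|_{H^1}\lesssim Y^{1/2}$. Integration by parts gives
\[
\int e\,f_1w_F=\int\alpha f_1w_F\,\nu\cdot\xi_\nu+\frac12\int w_\nu^2\dv(\alpha f_1F_\nu\nu)+\int w_\nu\dv(\alpha f_1v\nu).
\]
Each term is $o(Y)$ by Steps 3 and 4, which proves the claim.

{\it Step 6. Conclusion.} Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis and $F=\sum F^a\mathbf e_a$. Since \eqref{comm} is $o(Y)$,
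\[
B[\wh F,\wh F]=\sum_{a,a'}B\big[F^aF^{a'}\wh{\mathbf e}_a,\wh{\mathbf e}_{a'}\big]+o(Y).
\]
The sum depends linearly on $F\otimes F$, and only on its values in $\Omega_0$. By Lemma~\ref{l:cert}(a), the left side of \eqref{coercive} therefore equals $\sum s_iB[\nabla u_i,\nabla u_i]+o(Y)$. By \eqref{contra} this is $o(Y)$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:holder}]
Let $\|\Lambda_A-\Lambda_\sigma\|\le\varepsilon$. We may assume $0<\varepsilon<1$. Take $\Omega$ from Lemma~\ref{l:core}.

{\it Step 1. Estimate outside $\Omega$.} Cover $Q_0\setminus\Omega$ by finitely many small closed balls $K_0\subset Q\setminus\overline D$. Choose them so small that near each $K_0$ there are $n$ solutions $v$ of $\dv(\alpha\nabla v)=0$ with linearly independent gradients. Set $v=0$ near $\overline D$, and apply Lemma~\ref{l:runge} with $K=\overline D\cup K_0$. Outside $D$ we have $\sigma I-\sigma^2A^{-1}\ge h/\kappa\ge0$. So \eqref{B2} and \eqref{B3} yield
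\[
\int_{K_0}h\nabla v\cdot\nabla v\,dx\lesssim\tau^2+\varepsilon\tau^{-2p}.
\]
Sum over the $n$ solutions and over the balls, and choose $\tau$ to be a small power of $\varepsilon$. This gives $\|h\|_{L_1(Q\setminus\Omega)}\lesssim\varepsilon^\theta$.

{\it Step 2. Estimate in $\Omega$.} Let $A'=A$ in $\Omega$ and $A'=\alpha I$ elsewhere, so that $A'\in V_\eta$. Let $u,u'$ solve \eqref{neumann} for $(A,g)$ and $(A',g')$. Then
\[
\int_\Sigma g'(\Lambda_{A'}-\Lambda_A)g\,ds=\int_{Q_0}(A-A')\nabla u\cdot\nabla u'dx .
\]
By Meyers' theorem \cite{Me}, these gradients are bounded in $L_r(Q_0)$ for a fixed $r>2$ when $g,g'$ have unit norm. Hence Step 1 gives $\|\Lambda_{A'}-\Lambda_\sigma\|\lesssim\varepsilon^\theta$. Approximate the $v_i$ of Lemma~\ref{l:core} on $K=\overline\Omega$ by Lemma~\ref{l:runge}. By \eqref{B3}, the form $B$ of $A'$ satisfies $|B[\nabla v_i,\nabla v_l]|\lesssim\tau+\varepsilon^\theta\tau^{-2p}$. Choose $\tau$ to be a small power of $\varepsilon$ again. Lemma~\ref{l:core}, applied to $A'$, completes the proof.
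\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:log}]
The construction rests on the invariance of the data under changes of variables \cite{KV}. For $n\ge3$, dilating the tumor lowers its conductivity below $\beta$, which leaves room for corrections of either sign. A tensor outside $\cA_0$ provides the space for this dilation.

{\it Step 1. The tensors.} Take a matrix in $\cA\setminus\cA_0$ and average it over the permutations of its last $n-1$ eigendirections. We get a matrix in $\cA$ with eigenvalues $b_1,b_2,\dots,b_2$, where $\alpha\beta/b_1+b_2>\alpha+\beta$. It is not scalar, so $\alpha\le b_1<b_2\le\beta$. Since $\alpha^2<b_1b_2<\beta^2$, the system
\[
\frac{\tau_+}\alpha+\frac{\tau_-}\beta=\frac1{b_1},\qquad\alpha\tau_++\beta\tau_-=b_2
\]
has a solution $\tau_\pm>0$. It satisfies $(\alpha+\beta)(\tau_++\tau_-)=\alpha\beta/b_1+b_2$, and therefore $\tau_++\tau_->1$. For small $t>0$ put $r_2=1+\tau_+t$ and $R_1=r_2-t$, and define $r_1$ by
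\[
\int_{r_1}^{r_2}\frac{dr}{\sigma r^{n-1}}=\int_{R_1}^{r_2}\frac{dR}{b_1R^{n-1}} .
\]
Then $r_1=1-\tau_-t+O(t^2)$ and $a:=R_1/r_1=1+(\tau_++\tau_--1)t+O(t^2)$.

Let $\chi$ be a real function on $(0,1)$ with $\|\chi\|_\infty\le t^{3/2}$. Define a rotation invariant tensor $A$ by its radial and tangential eigenvalues, as functions of $R=|x|$:
\[
(A_{\rm rad},A_{\rm tan})=\begin{cases}a^{2-n}\big(\beta,\ \beta+\chi(R/R_1)\big),&R<R_1,\\(b_1,b_2),&R_1<R<r_2,\\(\alpha,\alpha),&R>r_2.\end{cases}
\]
The conjugates of a nonzero trace free symmetric matrix span all such matrices and have mean zero. Hence $\cA$ has an interior point $\bar bI$ with $\alpha<\bar b<\beta$. By convexity it contains a ball of radius $ct$ about $a^{2-n}\beta I$. So $A$ takes values in $\cA$ when $t$ is small. The shell $R_1<R<r_2$ gives $\|A-\sigma I\|_{L_1}\ge ct$.

{\it Step 2. The radial equation.} A mode of degree $k$ solves $(R^{n-1}A_{\rm rad}u')'=k(k+n-2)R^{n-3}A_{\rm tan}u$. Change the variable by $dR/(A_{\rm rad}R^{n-1})=dr/(\sigma r^{n-1})$, with $R=r$ for $r\ge r_2$. Then $R=ar$ for $r\le r_1$, and the equation becomes
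\begin{equation}\label{ode}
(\sigma r^{n-1}u')'=k(k+n-2)r^{n-3}(\sigma+\mu)u,
\end{equation}
where $r^{n-3}(\sigma+\mu)\,dr=R^{n-3}A_{\rm tan}\,dR$. Thus $c\le\sigma+\mu\le C$, $\mu=\chi(r/r_1)$ for $r<r_1$, and $\mu=0$ for $r>r_2$. By the choice of $\tau_\pm$,
\begin{equation}\label{mass}
\int_{r_1}^{r_2}\mu r^{n-3}dr=O(t^2).
\end{equation}

We allow complex $k$ with $\operatorname{Re}k\ge1/2$, and work in the space with squared norm $\int_0^{r_2}(r^{n-1}|u'|^2+r^{n-3}|u|^2)\,dr$. After division by $k$, the sesquilinear form of \eqref{ode} has real part at least $c|k|^{-2}$ times this squared norm. So \eqref{ode} has a unique weak solution $u_\mu$ in this space with $u_\mu(r_2)=1$. It is holomorphic in $k$ and has norm $O(|k|^C)$. The norm controls the supremum on $[r_1,r_2]$, so the contribution of $\mu$ to the form is $O(t|k|^2)$. Consequently $u_\mu-u_0$ has norm $O(t|k|^C)$, where $u_0$ is the solution for $\mu=0$.

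By Green's identity, the fluxes of $u_\mu$ and $u_0$ at $r_2$ differ by $k(k+n-2)\Phi(k)$, where
\[
\Phi(k)=\int_0^{r_2}\mu r^{n-3}u_\mu u_0\,dr=\int_0^{r_2}\mu r^{n-3}u_0^2\,dr+O(t^2|k|^C).
\]
The equation gives $|u_0'|\lesssim|k|^C$ on $[1/2,r_2]$, so $u_0=1+O(t|k|^C)$ on $[r_1,r_2]$. For $r<r_1$ we have $u_0=u_0(r_1)(r/r_1)^k$. Together with \eqref{mass} this shows that
\begin{equation}\label{Phi}
\Phi(k)=\int_0^1\chi(x)x^{2k+n-3}dx+\Psi_\chi(k),\qquad|\Psi_\chi(k)|\le Ct^2|k|^{N_0}.
\end{equation}
Here $\Psi_\chi$ is holomorphic in $k$ and continuous in $\chi$, and $C$ and the integer $N_0$ are independent of $t$ and $\chi$.

{\it Step 3. Interpolation at polynomial cost.} Let $\mathcal P_K$ be the real span of $x^{2k+n-3}$, $1\le k\le K$. Let $\chi^\sharp\in\mathcal P_K$ be the unique polynomial with $\int_0^1\chi^\sharp x^{2k+n-3}dx=\Psi_\chi(k)$ for $1\le k\le K$. We claim that
\begin{equation}\label{interp}
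\|\chi^\sharp\|_\infty\le Ct^2K^C .
\end{equation}
The product $\pi_K(k)=\prod_{l=1}^K(k-l)/(k+l)$ satisfies $|1-\pi_K(k)|\le2K^2/|k|$ for $\operatorname{Re}k>0$. So $\widetilde\Psi=(1-\pi_K)^{N_0+2}\Psi_\chi$ agrees with $\Psi_\chi$ at $1,\dots,K$ and is $O(t^2K^{2N_0+4}|k|^{-2})$. Cauchy's formula on the line $\operatorname{Re}k=1/2$ gives, for $k=1,\dots,K$,
\[
\Psi_\chi(k)=\frac1{2\pi}\int_\R\frac{\widetilde\Psi(\frac12+iy)}{k-\frac12-iy}\,dy=\int_0^1z(x)x^{2k-2}dx,\qquad
z(x)=\frac1\pi\int_\R\widetilde\Psi(\tfrac12+iy)x^{-2iy}dy .
\]
Hence
\[
\int_0^1(\chi^\sharp)^2dx=\int_0^1z\,x^{1-n}\chi^\sharp dx\lesssim t^2K^{2N_0+4}\|x^{1-n}\chi^\sharp\|_\infty .
\]
The polynomial $\chi^\sharp$ has degree $O(K)$ and is divisible by $x^{n-1}$. Taylor's formula and Markov's inequality give $\|x^{1-n}\chi^\sharp\|_\infty\lesssim K^{2n-2}\|\chi^\sharp\|_\infty$. Markov's inequality also gives $\|\chi^\sharp\|_\infty\lesssim K\|\chi^\sharp\|_{L_2(0,1)}$. This proves \eqref{interp}.

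{\it Step 4. Conclusion.} Take $t=K^{-p}$ with $p$ large. By \eqref{interp}, the continuous map $\chi\mapsto-\chi^\sharp$ sends the ball $\{\|\chi\|_\infty\le t^{3/2}\}$ of $\mathcal P_K$ into itself. Let $\chi$ be a fixed point given by Brouwer's theorem, and let $A_K$ be the corresponding tensor. By \eqref{Phi}, $\Phi(k)=0$ for $1\le k\le K$. So $\Lambda_{A_K}=\Lambda_\sigma$ in these degrees.

Both operators are diagonal in spherical harmonics. If $g$ has unit norm and degree $k>K$, the explicit form of $u_g$ shows that $\|\nabla u_g\|_{L_2(|x|<3/2)}\lesssim\exp(-ck)$. By \eqref{B3}, $\|\Lambda_{A_K}-\Lambda_\sigma\|\lesssim\exp(-cK)$. Finally, $A_K$ has two jumps and $\|\chi'\|_\infty\lesssim K^2t^{3/2}\le1$, which gives the bound in $BV$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:cem}]
We compare the electrode and continuum models by a standard argument; see \cite{Hy}. Let $R_A$ be the inverse of $G_A$ on vectors with zero sum. Given a current density $g$, put $I_l=\int_{\Sigma_l}g\,ds$, and let $\bar u_l$ denote the mean of $u$ on $E_l$. Eliminating $U$ from the variational principle for $R_A$ gives
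\[
R_AI\cdot I=\sum_l\frac{Z_lI_l^2}{|E_l|}+\max_{u\in H^1(Q)}\Big\{2\sum_lI_l\bar u_l-\int A\nabla u\cdot\nabla u-\sum_l\frac1{Z_l}\int_{E_l}(u-\bar u_l)^2\Big\}.
\]
By \eqref{electrodes} and the trace theorem,
\[
\sum_l\int_{\Sigma_l}(u-\bar u_l)^2\lesssim\ell\int_{\partial Q}\int_{\partial Q}\frac{|u(x)-u(y)|^2}{|x-y|^n}\lesssim\ell\|\nabla u\|^2 .
\]
Hence the maximum above equals $\int_\Sigma g\Lambda_Ag+O(\ell^{1/2}\|g\|_{L_2(\Sigma)}^2)$. The numbers $m$ and $\ell^{1-n}$ are comparable, so $|I|^2\lesssim m^{-1}\|g\|^2_{L_2(\Sigma)}$. Choosing $g$ constant on each $\Sigma_l$ shows that $\|R_A\|\lesssim m$. Subtracting the formulas for $A$ and $\sigma$, we obtain
\[
\|\Lambda_A-\Lambda_\sigma\|\lesssim\ell^{1/2}+m^{-1}\|R_A-R_\sigma\|\lesssim m^{-\frac1{2n-2}}+m\|G_A-G_\sigma\| .
\]
The trial function $u=0$ gives $\|G_A\|,\|G_\sigma\|\lesssim1/m$. Since $|U-U^*|,|U^\dagger-U^*|\le\delta$, the two bounds on $\cK$ imply $\sum_j|(G_A-G_\sigma)(U^*)^j|^2\lesssim\delta^2$. On vectors with zero sum, the circulant matrix with columns $(U^*)^j$ has smallest singular value $s(U^*)$. Thus $\|G_A-G_\sigma\|\lesssim\delta/s(U^*)$, and Theorem~\ref{t:holder} applies.
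\end{proof}

\section{Conclusions}\label{s:concl}

We have studied, for $n\ge3$, the recovery of a conductive isotropic tumor with analytic boundary and no cavities, when the two tissue conductivities are known and satisfy (H2), and the tissue near the boundary is known to be healthy.
\begin{itemize}
\item The convex pointwise constraint \eqref{class} with $\eta>0$ makes the problem H\"older stable at the true conductivity, from data on any boundary patch. No Besov bound or reduction of dimension is needed.
\item For a convex, rotation invariant control set between the two tissue values, a single admissible tensor with $\alpha\beta/\lambda_1+\bar\lambda>\alpha+\beta$ reduces the stability at a ball to at best logarithmic.
\item For $\eta>0$, the controls of Problem $\cK_\eta$ which fit the data converge at an algebraic rate, provided that the electrodes satisfy \eqref{electrodes} and the noise is small compared with $s(U^*)/m$.
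\end{itemize}
The limiting case $\eta=0$ and effective values of $C$ and $\theta$ remain open.

\end{document}
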